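# Computing Modes of Instability from One Trajectory with Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear system only just recovers from a disturbance, its trajectory typically lingers near a controlling unstable equilibrium point. The unstable eigenvector there, called the mode of instability, shows how recovery would be lost. Wang and Fisher proved that the time average of the Jacobian along the trajectory yields this mode as the parameter $p$ approaches a point $p^*$ of the recovery boundary. They gave no rate, and the error can be of order $1/\log(1/|p-p^*|)$ even for a polynomial system. We show that, in their setting, averaging the same Jacobians with signed weights computed from the trajectory gives error $O(|p-p^*|)$, provided the vector field has enough derivatives. The number needed is explicit, and no nonresonance condition is imposed. The same rate is attained from noise-free state samples alone, without a model or Jacobians. No method that uses the system at a single parameter value can guarantee a better order. Relative to the mode at $p$ itself, we obtain a convergence exponent determined by smoothness and resonances, and prove it sharp in the worst case for methods based on state samples. For smooth systems the guarantees hold uniformly in the step of a Runge–Kutta integrator, for trajectories that leave along a recovering branch of the unstable manifold. With a local stopping rule, the exact-trajectory results extend to hyperbolic periodic orbits and, for the weighted average, to any number of unstable directions.

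## I. Introduction

A system such as a power grid survives a temporary fault if its post-disturbance initial condition (IC) lies in the region of attraction of a desired stable equilibrium point (SEP). In the marginal case the trajectory typically converges to a saddle, the controlling unstable equilibrium point (CUEP) [2], [3]. The unstable eigenvector at the CUEP is the mode of instability, and its large components identify the states responsible for loss of recovery.

The classical approach locates the CUEP first [3], [4]. In fluid mechanics, similarly, bisection is followed by Newton's method [5]. These procedures evaluate the model away from the simulated trajectory. Wang and Fisher [1] showed that data on the trajectory suffice. Building on the theory of the recovery boundary [6], [7], they average the Jacobian up to the last time it is unstable, and prove that the average tends to the Jacobian at the CUEP as $p\to p^*$. For numerical integration they prove an iterated limit, and they leave controlling sets other than equilibria to future work.

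The time spent near the CUEP grows only logarithmically as the boundary is approached, so this convergence can be very slow. In the example of Section IV, the computed mode is still wrong by more than 2% when $|p-p^*|=10^{-16}$.

This paper replaces the limit in [1] by sharp rates. Let $\lambda$ be the unstable eigenvalue at the CUEP and $\mu$ its slowest decay rate. If the vector field is $C^{k+1}$ with $k>1+\lambda/\mu$, a signed average of the Jacobians has error $O(|p-p^*|)$ (Theorem 1). State samples alone give the mode with the same accuracy (Theorem 2). Theorem 3 provides lower bounds, Theorem 4 gives a joint error bound in the parameter and the integration step, and Theorem 5 treats other hyperbolic controlling elements.

The key idea is that the increments between samples are coordinates centered at the unknown CUEP. Weights that cancel the low order moments of the increments therefore extrapolate to the CUEP. The difficulty is that all samples lie on one curve, which may be the level set of a first integral, so exact cancellation can be impossible. We show that the obstruction is bounded by an integer power of the distance to the stable manifold, with no logarithmic loss, even when there are resonances and Jordan blocks.

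Several ingredients have precedents. Affine combinations with small combined residual go back to Anderson [8]. Adaptive and tapered weights accelerate time averages on invariant tori and for decaying signals [9], [10]. Our distance-weighted penalty and the duality argument in Theorem 3 adapt ideas of Davydov and Schaback [11], and excluding spurious eigenvalues by residuals follows Colbrook and Townsend [12]. The triangular structure of composition on Taylor polynomials (Carleman linearization) underlies the spectral methods of [13], [14], which take the equilibrium as an input. What is new here is the analysis of one finite passage near an unknown saddle, with matching upper and lower bounds.

Section II fixes notation and Section III states the results. Examples follow in Section IV, proofs in Section V, and concluding remarks in Section VI.

## II. Background

Consider
$$\dot x=f(x,p),\qquad x(0)=x_0(p),\tag{1}$$
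where $x\in\mathbb R^n$, $n\ge2$, and $p$ ranges over a small open set in a Euclidean space. Both $f$ and $x_0$ are at least $C^1$, and the flow $\phi(x,p,t)$ exists for $t\ge0$. We write $Df$ for the Jacobian in $x$.

Let $x^s(p)$ be a hyperbolic SEP. The *recovery region* $R$ consists of those $p$ for which $x_0(p)$ lies in the region of attraction $W^s(x^s(p))$. Fix $p^*\in\partial R$, and call its trajectory the *critical trajectory*. For $p\in R$, the estimator of [1] is
$$F(p)=\frac1{t(p)}\int_0^{t(p)}Df\big(\phi(x_0(p),p,t),p\big)\,dt,\tag{2}$$
where $t(p)$ is the supremum of the times at which the integrand is unstable.

The *multipliers* of a fixed point of a map are the eigenvalues of its derivative there. We use the stable manifold theorem in the following form.

**Proposition 1** ([15, Ch. 2], [16, Ch. 5]). *Let $T^*$ be a $C^q$ local diffeomorphism, $q\ge1$, with a hyperbolic fixed point. Every $C^q$-close map $T$ has a unique fixed point nearby, and it is hyperbolic. The points whose forward orbits remain in a fixed small neighborhood form a $C^q$ graph $W^s_{\rm loc}$, tangent to the stable subspace, and these orbits converge to the fixed point. The graph depends continuously on $T$ in the $C^q$ topology. The analogous statements hold for backward orbits and $W^u_{\rm loc}$.*

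The letters $c,C$ denote positive constants that may depend on the system and on the fixed quantities $h,k,\gamma$ below, but not on $p$. We write $\asymp$ for equality up to such factors. Unit eigenvectors are compared up to sign.

## III. Main Results

### A. Setting and Convergence Exponents

**Assumption 1.** *The critical trajectory converges to a hyperbolic equilibrium $x^u(p^*)$ with exactly one unstable eigenvalue.*

Let $x^u(p)$ be its continuation, and let $A(p)=Df(x^u(p),p)$. Denote the unstable eigenvalue of $A(p)$ by $\lambda(p)$ and its unit eigenvector, the mode of instability, by $v(p)$.

Fix any sampling period $h>0$, and put
$$T=\phi(\cdot,p,h),\qquad x_j=T^j(x_0(p)),\qquad u_j=x_{j+1}-x_j .$$
Choose an index $j_0$ after which the critical trajectory stays close to the CUEP. Let $d$ be the distance from $x_{j_0}$ to $W^s_{\rm loc}(x^u(p))$. Changing $j_0$ changes $d$ only by bounded factors. Lemma 1 below shows that $d\le C|p-p^*|$.

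Each of the two branches of $W^u(x^u(p^*))$ determines one side of $W^s_{\rm loc}$. We say that a trajectory *recovers directly* if $x_{j_0}$ lies on the side of a branch contained in $W^s(x^s(p^*))$.

**Assumption 2.** *For every $p\in R$ near $p^*$, the trajectory recovers directly.*

**Remark 1.** Both assumptions hold in the setting of [1, Theorem 1]. The second is the convergence of the exit points $x_2(p)$ to a point of the region of attraction, which is shown in its proof. We need no other global hypothesis.

Let $\nu_i$ and $\sigma_i$ be the unstable and stable multipliers of the fixed point at $p=p^*$, and let $\nu_*$ and $\sigma_*$ be their largest moduli. Define
$$\theta=\frac{\log(1/\sigma_*)}{\log(\nu_*/\sigma_*)},\qquad a=\min\Big\{|\alpha|:\ \alpha\ne0,\ \prod_i\nu_i^{\alpha_i}\prod_i\sigma_i^{\beta_i}=1\Big\},\tag{3}$$
where $\alpha,\beta$ are multi-indices of nonnegative integers. We call $a$ the *resonance order*, and set $a=\infty$ if there is no such relation. Always $a\ge1$. Under Assumption 1, $\theta=\mu/(\lambda(p^*)+\mu)$, where $-\mu$ is the largest real part of a stable eigenvalue of $A(p^*)$.

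Given an integer $k\ge1$, let $\gamma$ denote any number satisfying
$$0<\gamma\le a,\qquad \gamma<k\theta .\tag{4}$$
If $k\theta>1$, then $\gamma=1$ is allowed, whatever the resonances.

### B. Obtaining the Mode via Weighted Jacobian Averaging

We stop recording at the end of the largest rebound in speed. That is, we choose $N$ by
$$(i,N)\in\operatorname*{arg\,max}_{0\le i\le N}\ |u_N|/|u_i| .\tag{5}$$
This rule needs no Jacobians, and it gives $N=O(\log(1/d))$. The results also hold if $N$ is the last index at which the Jacobian is unstable, as in [1].

For $s\in\{0,1\}$ and $0\le i,j\le N$, define the positive definite matrices
$$(K_s)_{ij}=\sum_{l=s+1}^{k+s-1}(u_i^\top u_j)^l+(N+1)\,|u_i|^{2(k+s)}\,\delta_{ij}.\tag{6}$$
With $\mathbf 1$ the vector of ones, put
$$E_0=(\mathbf 1^\top K_0^{-1}\mathbf 1)^{-1/2},\qquad w=E_0^2K_0^{-1}\mathbf 1,\qquad F_k(p)=\sum_{j=0}^Nw_j\,Df(x_j,p).\tag{7}$$
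The weights sum to one. Computing them takes the Gram matrix of the increments and one linear solve.

Theorem 1 bounds the error by the computable quantity $E_0$, and bounds $E_0$ by a power of $d$.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $p\in R$ be sufficiently close to $p^*$.*

*(a) If $f$ is $C^{k+1}$ and $\gamma$ satisfies (4), then*
$$\|F_k(p)-A(p)\|\le CE_0,\qquad E_0\le Cd^\gamma.\tag{8}$$
*In particular, if $k\theta>1$, then*
$$\|F_k(p)-A(p^*)\|\le C|p-p^*|.\tag{9}$$
*The matrix $F_k(p)$ has exactly one unstable eigenvalue. This eigenvalue and its unit eigenvector approximate $\lambda$ and $v$ with the same bounds.*

*(b) If $f$ is only $C^1$, then for every $0<\gamma<\theta$,*
$$\|F_1(p)-A(p)\|\le\omega(Cd^\gamma),$$
*where $\omega$ is a concave modulus of continuity of $Df$ on a compact set containing the trajectories. Hence $F_1(p)\to A(p^*)$.*

**Remark 2.** For $C^\infty$ systems, $k$ can be selected from the data. Estimate $\lambda/\mu$ from the eigenvalues of $F_1(p)$, round up, and add two. Near $p^*$ this gives at most two values of $k$, both with $k\theta>1$. Thus (9) requires no prior spectral information.

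### C. Obtaining the Mode from State Samples Alone

Let $U=[u_0\ \cdots\ u_N]$ and $U_+=[u_1\ \cdots\ u_{N+1}]$. Define
$$E_1^2=\min\big\{|(U_+-\zeta U)w|^2+w^\top K_1w:\ |Uw|=1,\ \zeta\in\mathbb R,\ |\zeta|\ge1\big\}.\tag{10}$$
For fixed $\zeta$ this is a symmetric generalized eigenvalue problem, so only a scalar search remains. For any minimizer $(\hat\zeta,\hat w)$, set $\hat v=U\hat w$ and $\hat\lambda=h^{-1}\log|\hat\zeta|$.

Theorem 2 shows that these estimates obey the same rates, although they use neither $f$ nor $Df$. The samples need not span the state space.

**Theorem 2.** *Under the conditions of Theorem 1(a),*
$$|\hat\lambda-\lambda(p)|+|\hat v-v(p)|\le CE_1,\qquad E_1\le Cd^\gamma.\tag{11}$$
*If $k\theta>1$, then $|\hat\lambda-\lambda(p^*)|+|\hat v-v(p^*)|\le C|p-p^*|$.*

**Remark 3.** If $p$ enters only through the IC, as a fault clearing time does, then $v(p)=v(p^*)$. If also $f$ is $C^\infty$ and $a=\infty$, both methods achieve any prescribed power of $|p-p^*|$ for large enough $k$.

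### D. Limits on Attainable Accuracy

Theorem 3 constructs nearby systems with the same data and different modes. Any method using those data errs by at least half the difference on one of the two systems.

**Theorem 3.** *Let Assumptions 1–2 hold, let $f$ be $C^{k+1}$, and suppose $x_0(p^*)\ne x^u(p^*)$. For every $\epsilon>0$ there is $c>0$ such that the following hold for all $p\in R$ near $p^*$.*

*(a) There is a family $\tilde f$, within $\epsilon$ of $f$ in $C^{k+1}$, with $\tilde f(\cdot,p)=f(\cdot,p)$, whose mode at $p^*$ differs from $v(p^*)$ by at least $c|p-p^*|$. It has the same recovery region near $p^*$ and satisfies Assumptions 1–2.*

*(b) There is a vector field $\tilde f_p$, smoothly conjugate to $f(\cdot,p)$ and within $\epsilon$ of it in $C^{k+1}$, with the same SEP, CUEP and samples $x_0,x_1,\dots$, whose mode differs from $v(p)$ by at least $cE_1/\sqrt{N+1}$.*

*(c) Suppose also that $f$ is independent of $p$ and affine near $x^u$. Suppose that each stable eigenvalue has a left eigenvector that does not annihilate $\phi(x_0(p^*),p^*,t)-x^u$ for large $t$. Then the difference in (b) can be made at least $c\,d^{\min(a,k\theta)}$. A difference of at least $c\,d^{k\theta}$ can be achieved with $\tilde f_p=f$ on a neighborhood of the entire forward trajectory.*

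By (a), even complete knowledge of $f(\cdot,p)$ cannot improve the order in (9). By (b), the guarantee $CE_1$ is optimal among methods based on state samples, up to a factor $O(\sqrt{\log(1/d)})$, near each individual system. By (c), the exponent $\min(a,k\theta)$ cannot be exceeded by such methods. Part (c) also shows that when $k\theta<1$, Jacobians along the trajectory cannot guarantee a linear rate.

### E. Numerical Integration

Now let $T$ consist of $h/\tau$ steps of a Runge–Kutta method of order $\kappa\ge1$, where the step $\tau$ divides $h$. This includes the trapezoidal rule used in [1]. Allow an error $O(\tau^\kappa)$ in the IC. Direct recovery and the estimators are defined as before, using this map and its orbit.

Theorem 4 allows $p\to p^*$ and $\tau\to0$ simultaneously.

**Theorem 4.** *Let $f$ be $C^\infty$, let Assumption 1 hold, and let $\gamma$ satisfy (4), with $a$ and $\theta$ those of the exact flow. If $|p-p^*|$ and $\tau$ are sufficiently small and the numerical trajectory recovers directly, then*
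$$\|F_k(p)-A(p)\|+|\hat v-v(p)|\le C\big(|p-p^*|+\tau^\kappa\big)^\gamma,$$
*with $C$ independent of $\tau$. If $k\theta>1$, then*
$$\|F_k(p)-A(p^*)\|+|\hat v-v(p^*)|+|\hat\lambda-\lambda(p^*)|\le C\big(|p-p^*|+\tau^\kappa\big).$$

### F. Other Controlling Critical Elements

Drop Assumptions 1–2. Suppose only that the critical trajectory converges to a hyperbolic equilibrium or periodic orbit with at least one unstable direction. Let $T$ be the time-$h$ map in the first case, and the Poincaré map of an affine cross section in the second. Write $x^u(p)$ for its fixed point. Define $d$, $a$ and $\theta$ as before, with $\theta=1$ if there are no stable multipliers.

Rule (5) is replaced by a local one. Take a neighborhood $V$ of $x^u(p^*)$. Start the record $x_0,x_1,\dots$ at a fixed sample or crossing, late enough that for $p=p^*$ the record stays in the interior of $V$. Let $N+1$ be the first index at which the record leaves $V$.

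**Theorem 5.** *In this setting let $f$ be $C^{k+1}$, let $\gamma$ satisfy (4), and let $V$ be sufficiently small. For $p\in R$ near $p^*$, we have $d\le C|p-p^*|$, and the weights (7) satisfy*
$$\Big|\sum_{j=0}^Nw_jG(x_j)-G(x^u(p))\Big|\le C\|G\|_{C^k}\,d^\gamma$$
*for every $C^k$ function $G$. If there is exactly one unstable multiplier, then $\hat\zeta$ and $\hat v$ from (10) are within $Cd^\gamma$ of that multiplier and its unit eigenvector.*

The choices $G=Df(\cdot,p)$ and $G=DT$ recover the linearization at an equilibrium and at a periodic orbit, respectively. Unlike Theorems 1 and 2, this result takes the neighborhood $V$ as an input.

## IV. Examples

### A. Uniform, Nonnegative and Signed Weights

Consider
$$\dot X=X-X^3,\qquad\dot Y=-Y,\qquad\dot Z=-Z+\tfrac12X^2+XY,$$
with IC $(p,1,0)$ and SEP $(1,0,\frac12)$. Here $p^*=0$, the CUEP is the origin, $v=(1,0,0)$, $d\asymp p$, $\theta=\frac12$ and $a=1$. For any average $\langle\cdot\rangle$ along the trajectory, the unstable eigenvector of the averaged Jacobian, when it exists, is proportional to
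$$\Big(1,\ 0,\ \frac{\langle X+Y\rangle}{2-3\langle X^2\rangle}\Big).$$

The Jacobian is unstable until $X=1/\sqrt3$, so $t(p)=\frac12\log\frac{1-p^2}{2p^2}$. As $p\to0$, the integrals of $X$, $Y$ and $X^2$ over $[0,t(p)]$ tend to $\operatorname{artanh}(1/\sqrt3)$, $1$ and $\frac12\log\frac32$. The error in the mode obtained from (2) is therefore asymptotic to
$$\frac{1+\operatorname{artanh}(1/\sqrt3)}{2\log(1/p)}.$$
It is about $0.023$ at $p=10^{-16}$.

Since $XY/\sqrt{1-X^2}$ is conserved, $X+Y\ge\sqrt p$ along the whole trajectory for small $p$. Every average with nonnegative weights thus has error at least $c\sqrt p$. This includes using the Jacobian at the best single point of the trajectory.

Theorem 1 with $k=3$ gives error $O(p)$. To guarantee accuracy $\epsilon$ in this example, the uniform average needs on the order of $1/\epsilon$ bisection steps in $p$, whereas $F_3$ needs $O(\log(1/\epsilon))$.

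### B. The Effect of Resonance

Let $\dot X=g_0(X)$ and $\dot Y=BY$, with IC $(p,Y_0)$. Here $B$ is any Hurwitz matrix, and $g_0$ is smooth and bounded, equals $\lambda X$ near zero, is positive on $(0,1)$, and has a hyperbolic stable zero at $1$. Theorem 3(c) applies for generic $Y_0$. The exponent $\min(a,k\theta)$ is therefore sharp for every spectrum allowed by Assumption 1.

In the plane, with $B=-\mu$, the resonance order is the denominator of $\lambda/\mu$ in lowest terms. For large $k$, the best accuracy that state samples can guarantee is of order $d$ if $\lambda/\mu=2$, and of order $d^2$ if $\lambda/\mu=3/2$. If $\lambda/\mu$ is irrational, every power of $d$ is attained by taking $k$ large.

## V. Proofs

We work with maps, so that three lemmas serve all the theorems. Let $T^*$ be a $C^{k+1}$ local diffeomorphism with a hyperbolic fixed point that has at least one unstable multiplier. Let $x_0^*,x_1^*,\dots$ be an orbit converging to that point.

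Consider orbits $x_j=T^j(x_0)$, with $x_0$ close to $x_0^*$ and $T$ close to $T^*$ in $C^{k+1}$ on a fixed, sufficiently large compact set. Limits refer to $(T,x_0)\to(T^*,x_0^*)$, and constants are independent of $(T,x_0)$. Write $x^u$ for the fixed point of $T$, and put
$$M=DT(x^u),\qquad u(x)=T(x)-x,\qquad\Delta=|x_0-x_0^*|+\|T-T^*\|_{C^0}.$$
Lemmas 1 and 2 also allow $C^1$ maps.

By Proposition 1 there are $C^{k+1}$ coordinates $z=(\xi,y)$, centered at $x^u$ and depending continuously on $T$, in which $W^s_{\rm loc}=\{\xi=0\}$ and $T$ becomes a map $g$ with $Dg(0)$ block diagonal. If there is a single unstable multiplier $\nu$, with unit eigenvector $v$, we scale $\xi$ so that $\partial_\xi$ equals $v$ at the origin.

Fix $\bar\sigma\in(\sigma_*,1)$, taking $\sigma_*=0$ if there are no stable multipliers. If $\xi$ is scalar and the maps are at least $C^2$, which we call the *scalar case*, put $\bar\nu=|\nu|$. Otherwise fix $\bar\nu>\nu_*$. Use norms adapted to the two blocks, with $|z|=|\xi|+|y|$. Since $\{\xi=0\}$ is invariant, there is $\underline\nu>1$ such that, for small $r>0$ and $|z|\le r$, the point $(\xi',y')=g(z)$ satisfies
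$$|\xi'|\ge\underline\nu|\xi|,\qquad|y'|\le\bar\sigma|y|+\tfrac12(\underline\nu-1)|\xi|.\tag{12}$$
Moreover, $\xi'=\nu\xi(1+O(|z|))$ in the scalar case, and $|\xi'|\le\bar\nu|\xi|$ otherwise. Since $M-I$ is invertible, for small $r$ the function $u$ is also a $C^{k+1}$ coordinate, with uniform bounds, near this ball and its image. In particular $|u|\asymp|z|$ there.

Choose $j_0$ so that the reference orbit stays in $|z|<r/2$ from index $j_0$ on, with $j_0=0$ if that orbit is constant. Let $z_j=(\xi_j,y_j)$ be the coordinates of $x_{j_0+j}$. We may take $d=|\xi_0|$, and we assume $d>0$, as holds for recovering trajectories. Let $m$ be the first index with $|z_m|>r$. The indices $j_0,\dots,j_0+m$ form the *passage*.

**Lemma 1.** *We have $d\le C\Delta$, $m\to\infty$, $m\le C\log(1/d)$ and $|\xi_m|\ge c$. For $0\le i\le j\le m$,*
$$|z_j|\le\bar\sigma^{\,j-i}|z_i|+\tfrac32|\xi_j|,\qquad|\xi_j|\le C\min\big(\underline\nu^{\,j-m},\,d\bar\nu^{\,j}\big),\tag{13}$$
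$$|z_i-z_j|\ge c\max(|z_i|,|z_j|)\quad\text{if }i\ne j.\tag{14}$$
*In the scalar case, $\xi_j/(\nu^j\xi_0)\asymp1$.*

*Proof.* By (12), $\sum_{l<j}|\xi_l|\le|\xi_j|/(\underline\nu-1)$. Iterating the inequality for $y$ then gives the first bound in (13). Also $|\xi_j|\le\underline\nu^{\,j-m}|\xi_m|\le C\underline\nu^{\,j-m}$, and the case $j=0$ bounds $m$.

Continuity gives $m\to\infty$. Hence $r<\bar\sigma^mr+\frac32|\xi_m|$ forces $|\xi_m|\ge c$. The same bounds give $\sum_{j<m}|z_j|\le C$. In the scalar case, the product of the factors $1+O(|z_j|)$ is therefore bounded above and below. This proves the last assertion and the bound $|\xi_j|\le Cd\bar\nu^{\,j}$, which is immediate in the other case.

By (12), $|\xi|-|y|$ increases from index $l$ to $l+1$ by at least $c|z_l|$, and $|z_{l+1}|\le C|z_l|$. Since $|\xi|-|y|$ is 1-Lipschitz, (14) follows.

Finally, let $\xi_j^*$ be the $\xi$ coordinate of $x^*_{j_0+j}$ in the chart of $T$. This sequence is bounded and satisfies $|\xi^*_{j+1}|\ge\underline\nu|\xi_j^*|-C\Delta$. Thus $|\xi_0^*|\le C\Delta/(\underline\nu-1)$. As $|x_{j_0}-x^*_{j_0}|\le C\Delta$, we obtain $d\le C\Delta$. ∎

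Call a stopping index $N$ *admissible* if $|N-j_0-m|\le C$, the samples up to index $N+2$ are uniformly bounded, and $|u_j|\ge c$ for every $j\le N$ outside the passage. The next lemma divides the trajectory into three parts, as in [1].

**Lemma 2.** *Let $T^*=\phi(\cdot,p^*,h)$, let Assumption 1 hold, and suppose the orbit of $T$ recovers directly. Then the maximum in (5) is attained, and the resulting $N$ is admissible. The last index with unstable Jacobian is also admissible. All samples outside the passage are at distance at least $c$ from $x^u$.*

*Proof.* Take a small ball $B$ about $x^s(p^*)$, in an adapted norm, which every nearby $T$ maps into itself as a uniform contraction, and on which the Jacobian is stable.

Because $m\to\infty$, every limit of exit points $x_{j_0+m}$ lies on the unstable manifold of $T^*$. The sign of $\xi_j$ is constant and $|\xi_m|\ge c$. By direct recovery, these limits form a compact subset of $W^s(x^s(p^*))\cap W^u(x^u(p^*))$. Hence $x_j\in B$ for all $j\ge j_1:=j_0+m+C_1$, with a fixed integer $C_1$.

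The samples with $j<j_0$ or $j_0+m\le j\le j_1$ approach a compact set containing no fixed point of $T^*$. They therefore satisfy $|u_j|\ge c$ and $|x_j-x^u|\ge c$. This proves the last assertion. For small $r$, the last index with unstable Jacobian lies between $j_0+m$ and $j_1$, so it is admissible.

No increment vanishes, since $T$ is injective on the compact set considered. Let $\rho$ be the minimum of $|u_j|$ on the passage. Then $\rho\to0$, and some ratio in (5) is at least $c/\rho$. Ratios with $i$ outside the passage are bounded, by the preceding paragraph and the contraction on $B$. Since $u_j\to0$, the maximum is attained, with $i$ in the passage. It follows that $|u_N|\ge c$ and $|u_i|\le C\rho$.

Contraction on $B$ now gives $N\le j_1+C$, and $|u_j|\ge c$ for $j_1\le j\le N$. If $N\le j_0+m$, then (13) gives $c\le C\rho+C\underline\nu^{\,N-j_0-m}$, so $N\ge j_0+m-C$. ∎

The main step is to show that good weights exist. Put $\ell_0G=G(x^u)$ and, in the scalar case, $\ell_1G=DG(x^u)v$.

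**Lemma 3.** *Let $k\ge1$, let $\gamma$ satisfy (4), and let $N$ be admissible. Let $s=0$, or let $s=1$ in the scalar case. If $\bar\sigma$ and $\bar\nu$ are close enough to $\sigma_*$ and $\nu_*$, there is $w\in\mathbb R^{N+1}$ such that*
$$\sqrt{N+1}\,\sum_j|w_j|\,|u_j|^{k+s}\le Cd^\gamma\tag{15}$$
*and, for every $C^{k+s}$ function $G$,*
$$\Big|\sum_jw_jG(x_j)-\ell_sG\Big|\le C\|G\|_{C^{k+s}}\,d^\gamma.\tag{16}$$

*Proof.* When $s=0$, every factor raised to the power $-s$ below is understood to be $1$.

*Step 1: location of the weights.* Let $b$ be the largest integer with $d\bar\nu^{\,b}\le\bar\sigma^{\,b}$. Then
$$b=\frac{\log(1/d)}{\log(\bar\nu/\bar\sigma)}+O(1),\qquad d\bar\nu^{\,b}\asymp\bar\sigma^{\,b}.$$
Since $\gamma<k\theta$, we can fix $\eta>1$ with $\eta\bar\sigma<1$ and $(\eta^2\bar\sigma^k)^b\le Cd^\gamma$.

Let $\mathcal P$ be the space of real polynomials in $z$ of degree less than $k+s$, and let $m_0=\dim\mathcal P$. Since $d\bar\nu^{\,b}\to0$ and $d\bar\nu^{\,m}\ge c$, we have $m-b\to\infty$. Thus $j_0+b+m_0\le\min(N,j_0+m)$. By (13), $|z_j|\le C\bar\sigma^{\,j}$ for $j\le b+m_0$.

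*Step 2: composition on polynomials.* Define $L:\mathcal P\to\mathcal P$ by letting $LP$ be the Taylor polynomial of $\nu^{-s}P\circ g$ at zero. Let $\mathcal P_l$ be the span of the monomials in $\mathcal P$ of degree at least $l$ in $\xi$, with $\mathcal P_\infty=0$.

Let $Q\in\mathcal P_l$ with $l<k+s$. Since $g$ preserves $\{\xi=0\}$, the $\xi$-derivatives of $Q\circ g$ of order less than $l$ vanish on that set. Hence $LQ\in\mathcal P_l$. The difference $\nu^{-s}Q\circ g-LQ$ has the same vanishing property, and its derivatives of order $l$ are $O(\|Q\|\,|z|^{k+s-l})$. Taylor's formula in $\xi$ gives
$$\big|\nu^{-s}Q(g(z))-(LQ)(z)\big|\le C\|Q\|\,|\xi|^l|z|^{k+s-l}.\tag{17}$$

We have $\ell_sL=\ell_s$. So $\mathcal N=\ker\ell_s\subset\mathcal P$ is invariant, and it contains $\mathcal P_{a+s}$. The operator $L$ is block triangular with respect to total degree, and its diagonal blocks come from composition with $Dg(0)$. At $T=T^*$, its eigenvalues on $\mathcal N/\mathcal P_{a+s}$ therefore have the form
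$$\nu^{-s}\prod_i\nu_i^{\alpha_i}\prod_i\sigma_i^{\beta_i},\qquad|\alpha|<a+s,\quad(\alpha,\beta)\ne(s,0).$$
If $|\alpha|\le s$, this number has modulus less than one. If $s<|\alpha|<a+s$, it differs from one by the definition of $a$. So $1$ is not an eigenvalue on this quotient.

*Step 3: definition of the weights.* Fix a circle about $1$ whose closed disc lies in $\{|\zeta|>1/\eta\}$ and contains no eigenvalue of $L$ at $T^*$ other than $1$. For $T$ near $T^*$ and $j\ge0$, define the real operators
$$\Pi_j=\frac1{2\pi\mathrm i}\oint\zeta^{-j}(\zeta-L)^{-1}\,d\zeta.$$
They preserve every $\mathcal P_l$ and satisfy
$$\|\Pi_j\|\le C\eta^j,\qquad L\Pi_{j+1}=\Pi_j,\qquad\ell_s\Pi_j=\ell_s,\qquad\Pi_j\mathcal N\subset\mathcal P_{a+s}.\tag{18}$$
The inclusion holds because the operator induced on $\mathcal N/\mathcal P_{a+s}$ has no spectrum in the disc.

By the Cayley–Hamilton theorem, the resolvent is a polynomial in $L$ of degree less than $m_0$, with coefficients uniformly bounded on the circle. Hence $\Pi_b=\sum_{i<m_0}q_iL^i$ with real coefficients $|q_i|\le C\eta^b$. Set
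$$w_{j_0+b+i}=q_i\,(\nu^{b+i}\xi_0)^{-s},\qquad0\le i<m_0,$$
and set all other weights to zero. Then $\sum_j|w_j||u_j|^{k+s}\le C(\eta\bar\sigma^k)^b$. Since $N=O(b)$, we have $\sqrt{N+1}\le C\eta^b$, and (15) follows.

*Step 4: action on polynomials.* For $P\in\mathcal P$ with $\|P\|\le1$, write
$$W(P)=\sum_{i<m_0}w_{j_0+b+i}P(z_{b+i}),\qquad c_j=(\nu^j\xi_0)^{-s}(\Pi_jP)(z_j).$$
Iterating (17) with $l=0$ gives $\nu^{-si}P(z_{b+i})=(L^iP)(z_b)+O(\bar\sigma^{(k+s)b})$ for $i<m_0$. Consequently
$$W(P)=c_b+O(d^\gamma).\tag{19}$$

Suppose first that $P\in\mathcal N$. If $a\ge k$, then $\mathcal P_{a+s}=0$ and $c_b=0$. If $a<k$, then (18) gives $|c_0|\le Cd^a$. Applying (17) with $Q=\Pi_{j+1}P$ and $l=a+s$ gives, for $j<b$,
$$|c_{j+1}-c_j|\le C\eta^{-j}t_j,\qquad t_j:=\eta^{2j}(d\bar\nu^{\,j})^a\,\bar\sigma^{(k-a)j}.$$
The sequence $t_j$ is geometric, so
$$t_j\le\max(t_0,t_b)\le\max\big(d^a,(\eta^2\bar\sigma^k)^b\big)\le Cd^\gamma.$$
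Since $\sum_j\eta^{-j}$ converges, $|c_b|\le Cd^\gamma$. In both cases $|W(P)|\le Cd^\gamma$.

It remains to treat the polynomial $\xi^s$, which spans a complement of $\mathcal N$. If $s=0$, then $L1=\Pi_b1=1$, so $W(1)=1$. If $s=1$, then $\Pi_b\xi$ is divisible by $\xi$, its coefficient of $\xi$ equals one, and its norm is $O(\eta^b)$. Thus
$$(\Pi_b\xi)(z_b)=\xi_b\big(1+O(\eta^b\bar\sigma^{\,b})\big).$$
Lemma 1 and (19) give $W(\xi)\asymp1$.

Divide all the weights by $W(\xi^s)$. Then (15) persists, and $W(P)=\ell_sP+O(d^\gamma\|P\|)$ on all of $\mathcal P$. To obtain (16), apply this to the Taylor polynomial of $G$ in $z$ and bound the remainder by (15). ∎

**Proof of Theorem 1.** By Lemma 2, $N$ is admissible. Put $S_l(w)=\sum_jw_ju_j^{\otimes l}$. Then (6) says that
$$w^\top K_sw=\sum_{l=s+1}^{k+s-1}|S_l(w)|^2+(N+1)\sum_jw_j^2|u_j|^{2(k+s)}.\tag{20}$$

Let $G$ be $C^k$. Taylor expansion in the coordinate $u$ gives linear maps $G_l$ of norm at most $C\|G\|_{C^k}$ such that, on the passage,
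$$G(x_j)=G(x^u)+\sum_{l=1}^{k-1}G_l\,u_j^{\otimes l}+O\big(\|G\|_{C^k}|u_j|^k\big).$$
The same estimate holds for the other indices $j\le N$, because $|u_j|\asymp1$ there. If $\mathbf 1^\top w=1$, summation and the Cauchy–Schwarz inequality yield
$$\Big|\sum_jw_jG(x_j)-G(x^u)\Big|\le C\|G\|_{C^k}(w^\top K_0w)^{1/2}.\tag{21}$$
The weights (7) minimize $w^\top K_0w$ subject to $\mathbf 1^\top w=1$, and the minimum is $E_0^2$. Taking $G=Df(\cdot,p)$ proves the first bound in (8).

The weights constructed in Lemma 3 for $s=0$ also sum to one. By (16) with $G=u^{\otimes l}$, they satisfy $|S_l(w)|\le Cd^\gamma$ for $1\le l<k$. Together with (15) and (20), this gives $E_0\le Cd^\gamma$.

Since $A$ is $C^1$ and $d\le C\Delta\le C|p-p^*|$, (9) follows with $\gamma=1$. The spectral assertions hold because hyperbolicity is an open condition, and a simple eigenvalue and its unit eigenvector are locally Lipschitz functions of the matrix.

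For (b), the weights with $k=1$ are proportional to $|u_j|^{-2}$, and so are positive. Admissibility gives $|x_j-x^u|\le C|u_j|$ for $j\le N$. By Jensen's inequality,
$$\|F_1(p)-A(p)\|\le\omega\Big(C\sum_jw_j|u_j|\Big)\le\omega(CE_0).$$
Step 1 of Lemma 3 uses only Lemma 1 and admissibility, so it applies to $C^1$ maps. It gives $E_0\le\sqrt{N+1}\,|u_{j_0+b}|\le C\sqrt b\,\bar\sigma^{\,b}\le Cd^\gamma$. ∎

**Proof of Theorem 2.** The minimum in (10) is attained, since $K_1$ is positive definite and $|(U_+-\zeta U)w|\ge|\zeta|-|U_+w|$ when $|Uw|=1$.

In the coordinate $u$, the map $T$ is $C^{k+1}$, fixes zero, and has derivative $(M-I)M(M-I)^{-1}=M$ there. Expanding it to degree $k$ and arguing as for (21), we obtain for every $w$
$$|U_+w-MUw|\le C(w^\top K_1w)^{1/2}.\tag{22}$$

Introduce the auxiliary quantity
$$E_*^2=\min_w\big\{|Uw-v|^2+w^\top K_1w\big\}.\tag{23}$$
We have $\ell_1u=(\nu-1)v$, and $\ell_1u^{\otimes l}=0$ for $l\ge2$. The weights of Lemma 3 with $s=1$, divided by $\nu-1$, therefore show that $E_*\le Cd^\gamma$.

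For the minimizer of (23), we have $|Uw|\ge\frac12$ and
$$|(U_+-\nu U)w|\le|U_+w-MUw|+|(M-\nu I)(Uw-v)|\le CE_*.$$
Rescaling this $w$ gives a competitor in (10) with $\zeta=\nu$. Hence $E_1\le CE_*\le Cd^\gamma$.

By (22), a minimizer of (10) satisfies $|(M-\hat\zeta I)\hat v|\le CE_1$. Write $\hat v=tv+v_s$, with $v_s$ in the stable subspace of $M$. On that subspace, $(M-\zeta I)^{-1}$ is bounded uniformly for $|\zeta|\ge1$. Therefore
$$|v_s|+|t|\,|\nu-\hat\zeta|\le CE_1.$$
Since $|\hat v|=1$, we have $|t|=1+O(E_1)$, and so $|\hat v-v|+|\hat\zeta-\nu|\le CE_1$. This proves (11), because $\nu=e^{h\lambda(p)}$. The last assertion follows as for (9). ∎

**Proof of Theorem 3.** Fix a smooth function $\chi$ supported in the unit ball and equal to one near zero. Using Lemma 2, fix $r_0>0$ so that the ball of radius $2r_0$ about the CUEP contains only samples from the passage and stays away from the IC and the SEP. In each part, $v^\perp$ is a unit vector orthogonal to $v$.

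*Part (a).* Place the origin at $x^u(p^*)$, and let $v=v(p^*)$. For each parameter value $p'$, define
$$H_{p'}(x)=x+t\,\frac{(p'-p)^\top(p^*-p)}{|p^*-p|}\,\chi(x/r_0)\,(v^\top x)\,v^\perp.$$
For small $t>0$ these are diffeomorphisms. Let $\tilde f(\cdot,p')$ be the pushforward of $f(\cdot,p')$ by $H_{p'}$. It is within $\epsilon$ of $f$ for a fixed small $t$ independent of $p$.

The conjugacies fix the IC and the SEP for $p'$ near $p^*$, so they preserve the recovery region there and Assumptions 1–2. Finally, $H_p$ is the identity, while $H_{p^*}(0)=0$ and
$$DH_{p^*}(0)v=v+t|p-p^*|v^\perp.$$
This proves (a).

*Perturbations that preserve the samples.* Now place the origin at $x^u(p)$, and put $v=v(p)$ and $f_p=f(\cdot,p)$. Suppose $\psi$ is smooth, is supported in $|x|\le2r_0$, vanishes at zero and at every sample, and satisfies
$$\|\psi\|_{C^{k+1}}\le C,\qquad|x|\,|D^{k+2}\psi(x)|\le C.\tag{24}$$
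Let $H=\mathrm{id}+t\psi v^\perp$. The pushforward of $f_p$ by $H$ is
$$\tilde f_p=\big(f_p+t(D\psi\,f_p)v^\perp\big)\circ H^{-1}.$$
Since $|f_p(x)|\le C|x|$ on the support, (24) bounds $D\psi\,f_p$ in $C^{k+1}$. Also $H^{-1}-\mathrm{id}=O(t)$ in $C^{k+1}$, and $D^{k+1}f$ is uniformly continuous on compact sets. So $\tilde f_p$ is within $\epsilon$ of $f_p$ for a fixed small $t$ independent of $p$.

As $H$ fixes every sample, the two systems have the same samples. The new mode is proportional to $v+t(D\psi(0)v)v^\perp$. It therefore differs from $v$ by at least $c|D\psi(0)v|$.

We obtain such functions $\psi$ from polynomials. Let $P$ have bounded degree and coefficients, with $P(0)=0$ and $|P(x_j)|\le C|x_j|^{k+1}$ on the passage. By (14), there is a fixed $c_1\in(0,\frac12)$ such that the balls of radius $c_1|x_j|$ about the samples of the passage are disjoint. Put
$$\psi(x)=\chi(x/r_0)P(x)-\sum_{|x_j|<r_0}\chi(x_j/r_0)P(x_j)\,\chi\Big(\frac{x-x_j}{c_1|x_j|}\Big).$$
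This function vanishes at all samples and equals $P$ near zero. The derivatives of order $l$ of the $j$th summand are $O(|x_j|^{k+1-l})$, so (24) holds. Thus any such $P$ yields a difference in modes of at least $c|DP(0)v|$.

*Part (b).* The minimizer $w$ of (23) satisfies $K_1w=U^\top(v-Uw)$, and $E_*>0$. Define
$$Q(u)=(v-Uw)^\top u-\sum_{l=2}^k\big\langle S_l(w),u^{\otimes l}\big\rangle.$$
Its coefficients are $O(E_*)$. The equation for $w$ gives $Q(u_j)=(N+1)|u_j|^{2k+2}w_j$, so (20) implies
$$|Q(u_j)|\le\sqrt{N+1}\,E_*|u_j|^{k+1}\qquad(j\le N).$$
This bound extends, up to a constant, to any indices of the passage beyond $N$. Indeed, these lie within $C$ steps of the exit, where $|u_j|\asymp1$. The equation for $w$ also gives
$$DQ(0)v=|v-Uw|^2+w^\top K_1w=E_*^2.$$

Let $P$ be the Taylor polynomial of degree $k$ of $Q(u(x))/(E_*\sqrt{N+1})$. It meets the conditions above, and $DP(0)v=(\nu-1)E_*/\sqrt{N+1}$. Since $E_1\le CE_*$, this proves (b).

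*Part (c).* For small $r$, the map $T$ equals $e^{hA}$ on the passage. Let $\pi_0$ be a left eigenvector for $\lambda$, viewed as a linear functional, and let $\pi_i$ be the given left eigenvectors for the stable eigenvalues. Then $|\pi_0(x_{j_0})|\asymp d$ and $|\pi_i(x_{j_0})|\asymp1$. On the passage,
$$|x_{j_0+j}|\ge c\max\big(de^{\lambda hj},e^{-\mu hj}\big)\ge c\,(de^{\lambda hj})^\theta(e^{-\mu hj})^{1-\theta}=c\,d^\theta.$$
By Lemma 2 and Gronwall's inequality between samples, the whole forward trajectory avoids a ball $|x|<2c_2d^\theta$. The function
$$\psi(x)=d^{k\theta}\,\chi\big(x/(c_2d^\theta)\big)\,v^\top x$$
satisfies (24) and vanishes near the trajectory. It gives the difference $c\,d^{k\theta}$.

If $a<\infty$, choose $\beta$ realizing the resonance in (3), and put $\mathcal I=\pi_0^a\prod_i\pi_i^{\beta_i}$. This polynomial has a constant value $\mathcal I_0$ on the passage, with $|\mathcal I_0|\asymp d^a$. The real polynomial
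$$P(x)=\Big(|\mathcal I_0|-\operatorname{Re}\frac{\overline{\mathcal I_0}\,\mathcal I(x)}{|\mathcal I_0|}\Big)\,v^\top x$$
has bounded coefficients, vanishes on the passage, and satisfies $DP(0)v=|\mathcal I_0|$. It gives the difference $c\,d^a$. ∎

**Proof of Theorem 4.** Runge–Kutta methods commute with differentiation with respect to the initial state [17, Lemma VI.4.1]. The standard global error bound, applied to the variational equations of orders up to $k+1$, therefore gives
$$\|T-\phi(\cdot,p,h)\|_{C^{k+1}}\le C\tau^\kappa$$
on compact sets. Hence Lemmas 1–3 and the proofs of Theorems 1(a) and 2 apply, with constants independent of $\tau$ and with $d\le C\Delta\le C(|p-p^*|+\tau^\kappa)$.

It remains to identify the quantities being estimated. The equilibrium $x^u(p)$ is a fixed point of $T$. Its derivative there is $\mathsf R(\tau A(p))^{h/\tau}$, where $\mathsf R$ is the stability function of the method. The unstable eigenvector is thus exactly $v(p)$, and its multiplier is $e^{h\lambda(p)}+O(\tau^\kappa)$. Both bounds follow. ∎

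**Proof of Theorem 5.** The map $T$ is jointly $C^{k+1}$ in the state and the parameter, and the first recorded point is $C^1$ in $p$. For a periodic orbit, both facts follow from the implicit function theorem. Take $V$ inside $|z|<r/2$ and $j_0=0$. Lemma 1 gives $d\le C\Delta\le C|p-p^*|$, and $d>0$ because $p\in R$.

We have $N<m$, $N\to\infty$ and $|z_{N+1}|\ge c$. By (13),
$$c\le\bar\sigma^{N+1}r+C\underline\nu^{\,N+1-m}.$$
Thus $m-N\le C$, and $N$ is admissible. The proofs of (21), of $E_0\le Cd^\gamma$, and of the bounds on $\hat\zeta$ and $\hat v$ used Lemma 2 only for admissibility. The first two allow vector $\xi$, and the last allows either sign of $\nu$. They give the stated conclusions. ∎

## VI. Conclusion

For sufficiently smooth systems, one recovering trajectory determines the mode of instability with error $O(|p-p^*|)$, and this order is optimal for methods that use a single parameter value. It is attained by reweighting the Jacobians averaged in [1], and also from state samples alone. When only the IC depends on the parameter, higher orders are possible, and the best worst-case exponent for state samples is $\min(a,k\theta)$.

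These results are asymptotic and assume exact arithmetic and noise-free samples. The constants may grow with the dimension and with $k$, and the matrices $K_s$ can be ill-conditioned. The effect of measurement noise, tests on large power system models, and chaotic controlling sets are not treated here.
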